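# A Short Proof of the Asymptotic Normality of Zhang's Entropy Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2013) proved that his entropy estimator is asymptotically normal under iid sampling from a non-uniform distribution on a finite alphabet. This note derives the theorem from the classical univariate central limit theorem and a one-sided inequality. With $K$ letters and sample size $n$, the argument places the estimator within $3K/n$ of an iid average in mean absolute error. The studentized normal law and asymptotic efficiency follow in the same setting.

*AMS Subject Classifications.* Primary 62G20; secondary 62G05, 94A17. *Keywords and phrases.* Entropy estimation, asymptotic normality, Gibbs' inequality.

## 1 Introduction

Let $X, X_1,\dots,X_n$, $n\ge2$, be independent and identically distributed (*iid*) on a finite alphabet $\{\ell_1,\dots,\ell_K\}$, with $P(X=\ell_k)=p_k$. Letters of probability zero are almost surely never observed, so we discard them and take every $p_k>0$. Write $p_X=p_k$ when $X=\ell_k$. The entropy of Shannon (1948) is

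$$H=E[-\ln p_X]=-\sum_{k=1}^K p_k\ln p_k. \tag{1}$$

Let $y_k$ count the occurrences of $\ell_k$ in the sample, and put $\hat p_k=y_k/n$. The plug-in estimator $\hat H=-\sum_k\hat p_k\ln\hat p_k$, with $0\ln0=0$, has a bias of order $1/n$. Zhang (2012) obtained an exponentially small bias with

$$\hat H_z=\sum_{v=1}^{n-1}\frac{Z_v}{v},\qquad Z_v=\frac{n^{v+1}[n-(v+1)]!}{n!}\sum_{k=1}^K\hat p_k\prod_{j=0}^{v-1}\Big(1-\hat p_k-\frac jn\Big). \tag{2}$$

Zhang (2013) proved the asymptotic normality of $\hat H_z$ by approximating the products in (2) uniformly, controlling a binomial tail, and applying the multivariate delta method. Zhang and Grabchak (2016) extended that approach to other diversity indices. Schürmann (2015) evaluated a binomial sum to obtain the closed form $\hat H_z=\sum_{k:y_k>0}\hat p_k\sum_{j=y_k}^{n-1}1/j$. This opens a shorter route: establish the closed form, compare harmonic sums with logarithms from both sides, and then prove the normal law of the plug-in (Basharin, 1959). Mesner (2025) proved normality of the harmonic form, also on infinite alphabets with $p_k=o(k^{-2})$, through a detailed analysis of its first two moments.

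The proof below needs no closed form, two-sided approximation, tail estimate, second moment of an estimator, or limit theorem for the plug-in. It compares $\hat H_z$ with the iid average

$$\bar H=-\frac1n\sum_{i=1}^n\ln p_{X_i}=-\sum_{k=1}^K\hat p_k\ln p_k .$$

On every sample, $\hat H_z$ exceeds $\bar H$ by at most $K/n$. Since their means differ by at most $K/n$, it can only rarely be much smaller.

Several ingredients are known, and they are reproved here. The mean of $Z_v$ is due to Zhang and Zhou (2010), and the bias bound $K/n$ appears in Schürmann (2015). The ratios $u_v$ below are the rarefaction probabilities of Hurlbert (1971), whose differences Chao, Wang and Jost (2013) used to estimate entropy. Comparing $\hat H$ with $\bar H$ is standard; see, for example, Yu and Miao (2026). Chen et al. (2018) controlled the nonnegative jackknife correction through its mean, which is the device used in our last step. The contribution of this note is to combine that device with the telescoping step (7), so that only an upper bound on $\hat H_z$ is required.

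Put $H^{(2)}=\sum_k p_k\ln^2p_k$ and $\sigma^2=Var[-\ln p_X]=H^{(2)}-H^2$. Then $\sigma^2>0$ exactly when $\{p_k\}$ is non-uniform. The three statements below contain the three results of Zhang (2013).

**Theorem 1.** *For every distribution on $K<\infty$ letters and every $n\ge2$,*

$$E|\hat H_z-\bar H|\le \frac{3K}{n}. \tag{3}$$

*Consequently, for a fixed distribution,*

$$\sqrt n\,(\hat H_z-H)\xrightarrow{L}N(0,\sigma^2),$$

*where the limit is the point mass at zero in the uniform case.*

Let $C_v=\sum_{i=1}^{v-1}\frac1{i(v-i)}$ and $\hat H_z^{(2)}=\sum_{v=1}^{n-1}C_vZ_v$.

**Corollary 1.** *For a non-uniform distribution on a finite alphabet,*

$$\frac{\sqrt n\,(\hat H_z-H)}{\sqrt{\hat H_z^{(2)}-\hat H_z^2}}\xrightarrow{L}N(0,1).$$

*The ratio may be defined arbitrarily when the quantity under the root is not positive.*

**Theorem 2.** *For a non-uniform distribution on a finite alphabet, $\hat H_z$ is asymptotically efficient: it is regular, and its limiting variance is the Cramér–Rao bound for $H$ in the multinomial model.*

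## 2 Proofs

Fix a letter and omit its subscript from $y$, $\hat p$ and $p$. For $1\le v\le n$, let

$$u_v=\binom{n-y}{v}\Big/\binom nv=\prod_{j=0}^{v-1}\Big(1-\frac{y}{n-j}\Big).$$

This is the fraction of the $v$-element subsamples that miss the letter. Each subsample misses it with probability $(1-p)^v$. Also, unless $u_v=0$, every factor of the product lies in $(0,1-\hat p]$. Hence

$$E\,u_v=(1-p)^v\qquad\text{and}\qquad 0\le u_v\le(1-\hat p)^v. \tag{4}$$

For $1\le v\le n-1$, the letter's term in $Z_v$ is

$$d_v:=\frac{y\,(n-y)(n-y-1)\cdots(n-y-v+1)}{n(n-1)\cdots(n-v)}=\frac{y\,u_v}{n-v}=u_v-u_{v+1}. \tag{5}$$

Thus $\hat H_z$ is the sum over all letters of $\sum_{v=1}^{n-1}d_v/v$. We compare this with the series

$$-\ln x=\sum_{v=1}^\infty\frac{(1-x)^v}{v},\qquad 0<x\le1. \tag{6}$$

**Lemma 1.**

1. $\hat H_z\le\hat H+K/n\le\bar H+K/n$ *for every sample.*
2. $E\hat H_z\ge H-K/n$.

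*Proof of Part 1.* By (5), $(n-v)d_v=y\,u_v$. Dividing by $nv$ gives

$$\frac{d_v}{v}=\hat p\,\frac{u_v}{v}+\frac{u_v-u_{v+1}}{n}. \tag{7}$$

Sum over $1\le v\le n-1$. By (4) and (6), the first terms on the right total at most $-\hat p\ln\hat p$. The second terms telescope to $(u_1-u_n)/n\le1/n$. Summing over the letters gives the first inequality. The second is Gibbs' inequality: since $\ln x\le x-1$,

$$\hat H-\bar H=\sum_{k:\,y_k>0}\hat p_k\ln\frac{p_k}{\hat p_k}\le\sum_{k:\,y_k>0}(p_k-\hat p_k)\le0 .$$

*Proof of Part 2.* By (4) and (5), $E\,d_v=p(1-p)^v$. So, by (6),

$$H-E\hat H_z=\sum_{k=1}^K\sum_{v\ge n}\frac{p_k(1-p_k)^v}{v}\le\frac1n\sum_{k=1}^K(1-p_k)^n\le\frac Kn. \tag{8}$$

□

*Proof of Theorem 1.* Let $D=\bar H+K/n-\hat H_z$. Part 1 of Lemma 1 gives $D\ge0$. Part 2 and $E\bar H=H$ give $ED\le2K/n$. As $|\hat H_z-\bar H|\le D+K/n$, (3) follows.

By Markov's inequality, $\sqrt n(\hat H_z-\bar H)\to0$ in probability. The variable $\bar H$ is an average of $n$ iid terms with mean $H$ and variance $\sigma^2$, so the central limit theorem and Slutsky's theorem finish the proof. □

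**Remark 1.** Part 1 of Lemma 1 also gives $0\le\bar H-\hat H\le D$. The normal law of the plug-in is therefore a by-product of the proof.

**Remark 2.** The same argument recovers the normal law of Mesner (2025) on an infinite alphabet with $p_k=o(k^{-2})$. Here $H^{(2)}<\infty$, because $x\ln^2x=O(x^{2/3})$ on $(0,1]$. Put $m_n=\sum_k\min(1,np_k)$. For every $\varepsilon>0$,

$$m_n\le\varepsilon\sqrt n+n\sum_{k>\varepsilon\sqrt n}p_k=\varepsilon\sqrt n+o(\sqrt n),$$

so $m_n=o(\sqrt n)$. Unobserved letters have $d_v=0$. Hence Part 1 of Lemma 1 holds with $K$ replaced by the number $K_n$ of observed letters, and $EK_n\le m_n$. Since $p(1-p)^v\le\min(p,1/v)$, the double sum in (8) is at most $\sum_{v\ge n}m_v/v^2=o(n^{-1/2})$. Thus $\bar H+K_n/n-\hat H_z$ is nonnegative with mean $o(n^{-1/2})$, and the proof ends as before.

*Proof of Corollary 1.* Write $d_{k,v}$ for the term (5) of letter $\ell_k$, set $d_{k,v}=0$ for $v\ge n$, and let $\delta_{k,v}=p_k(1-p_k)^v$. Squaring (6) gives $H^{(2)}=\sum_k\sum_{v\ge1}C_v\delta_{k,v}$. Therefore

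$$E|\hat H_z^{(2)}-H^{(2)}|\le\sum_{k=1}^K\sum_{v\ge1}C_v\,E|d_{k,v}-\delta_{k,v}|. \tag{9}$$

For fixed $k$ and $v$, the law of large numbers and (5) give $d_{k,v}\to\delta_{k,v}$ in probability. Since $0\le d_{k,v}\le1$, each summand in (9) tends to zero. Each is also at most $2C_v\delta_{k,v}$, because $E\,d_{k,v}\le\delta_{k,v}$, and these bounds sum to $2H^{(2)}<\infty$. By dominated convergence, the right side of (9) tends to zero.

Together with Theorem 1, this shows that $\hat H_z^{(2)}-\hat H_z^2\to\sigma^2>0$ in probability. Slutsky's theorem completes the proof. □

*Proof of Theorem 2.* Parametrize the model by $\theta=(p_1,\dots,p_{K-1})'$. The inverse Fisher information of one observation is $\Sigma=\operatorname{diag}(\theta)-\theta\theta'$. The gradient $a$ of $H$ has entries $a_k=\ln(p_K/p_k)$. The Cramér–Rao bound is therefore

$$a'\Sigma a=\sum_{k<K}p_ka_k^2-\Big(\sum_{k<K}p_ka_k\Big)^2=Var[\ln(p_K/p_X)]=\sigma^2 .$$

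For regularity, let the sample of size $n$ come from a distribution $\{p_k^{(n)}\}$ on the same letters, with entropy $H_n$ and with $p_k^{(n)}\to p_k$ for every $k$. Define $\bar H$ using $\{p_k^{(n)}\}$. For large $n$ its summands are uniformly bounded, and their variance tends to $\sigma^2$. The Lindeberg central limit theorem gives $\sqrt n(\bar H-H_n)\xrightarrow{L}N(0,\sigma^2)$. The bound (3) does not depend on the distribution, so $\sqrt n(\hat H_z-H_n)$ has the same limit.

Finally, $\hat H_z$ depends only on the counts of the observed letters, so it attains this bound whether or not $K$ is known. □
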